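# Shadows of 0–1 Polytopes under I.I.D. Weights: A Tight $\exp(\Theta(\sqrt m))$ Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nikolova, Kelner, Brand and Mitzenmacher solve stochastic shortest path problems by listing extreme points of a planar shadow of a 0–1 polytope in $\mathbb R^m$. For Gaussian weights, they show that the shadow has $O(m)$ vertices on average. We determine what remains of this bound for other i.i.d. weights. Maximized over polytopes and distributions, the expected number of vertices is $\exp(\Theta(\sqrt m))$. The lower bound draws all $2m$ weights independently from one distribution on $[0,1]$, which depends on $m$. The upper bound allows any dependence among the weights of a coordinate, and covers shadows of any fixed dimension. Suitable distributions also give $\exp(m^{1/2-o(1)})$ vertices on the full shadow of a path polytope, and $m^{\Omega(\log m)}$ on the shadow dominant for systems of edge-disjoint paths. The dominant for a single path remains open.

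## 1 Introduction

A traveler who wants to arrive on time must weigh the mean of a route against its variance. Plotting these two quantities for all routes and taking the convex hull gives a polygon, the *shadow* of the path polytope. Suppose the edge lengths are independent and normal, and some route meets the deadline in expectation. Nikolova, Kelner, Brand and Mitzenmacher [14] showed that an optimal route is then a vertex on the lower left boundary of the shadow. Their algorithm enumerates these vertices, and the same approach applies to quasi-convex objectives of rank 2 over other 0–1 polytopes.

The enumeration can take superpolynomial time, but Theorem 4 of [14] suggests that this is atypical. On a uniformly random plane, the shadow of a 0–1 polytope in $\mathbb R^m$ has at most $2\sqrt2\pi m$ vertices in expectation. Choosing such a plane amounts to giving each coordinate two independent standard Gaussian weights. Variances, however, are nonnegative, and the mean and variance of a road are usually related. It is more natural to let each coordinate draw its weights independently from a common population, about which we assume nothing.

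Does random sampling alone keep the shadow small? Large shadows require exact arithmetic relations among the weights, and a polytope fixed in advance does not know which coordinate will receive which weight. We show that a polytope can nevertheless extract about $\sqrt m$ prescribed weights from the sample. We also show that the resulting lower bound is optimal, up to the constant in the exponent.

### 1.1 Our Results

We construct a 0–1 polytope in $\mathbb R^m$ and a distribution on $[0,1]$, depending on $m$, for which the shadow dominant has $\exp(\Omega(\sqrt m))$ extreme points in expectation. Here all $2m$ weights are independent. If we give up logarithmic factors in the exponent, the bound holds with high probability, and one distribution serves for all $m$. Distributions with boundedly many atoms already exceed any given polynomial bound.

Next we prove a matching upper bound of $\exp(O(\sqrt m))$. It holds for every 0–1 polytope whose coordinates receive i.i.d. weight vectors in $\mathbb R^r$, for any fixed $r$. The distribution needs no density or moments, and its $r$ components may be dependent.

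Finally we carry the lower bounds to networks, again with distributions depending on $m$. The full shadow of a path polytope, which is the object counted in Theorem 4 of [14], can have $\exp(\Omega(\sqrt m/\log^{3/2}m))$ vertices with high probability. These vertices lie on the longest-path side. For systems of edge-disjoint paths, where linear optimization takes polynomial time, we obtain $m^{\Omega(\log m)}$ extreme points on the dominant itself.

### 1.2 Related Work

The linear bound of [14] builds on Kelner and Spielman [9]. Kelner and Nikolova [8] gave polynomial smoothed bounds for any fixed rank. Black and Criado [4] proved an $O(km)$ bound for uniformly random shadows of lattice polytopes in $[0,k]^m$.

For independent weights with bounded range and density, polynomial bounds follow from counting Pareto optima [1], [3]. The corresponding lower bounds [5] are also polynomial when the number of objectives is fixed. Counting Pareto optima cannot give our upper bound. If the two weights of a coordinate are continuously distributed and sum to 1, then all sets of size $\lfloor m/2\rfloor$ are Pareto optimal within that family.

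The closest distribution-free work concerns the expected number of $k$-sets, which corresponds to the polytope of all $k$-element subsets. Bárány and Steiger [2] introduced this question. Leroux and Rademacher [11] proved an $O(m^{5/4})$ bound for planar distributions that give every line measure zero. For general 0–1 polytopes, we know of no earlier superpolynomial lower bound on shadows under i.i.d. weights, and no subexponential upper bound for arbitrary joint distributions.

With adversarial weights, 0–1 polytopes can have shadows with $2^{\Omega(m)}$ vertices, as shown by Kortenkamp *et al.* [10]. We borrow from that setting the idea of encoding a parabola digit by digit. For the shortest path dominant, the worst case is $n^{\Theta(\log n)}$ [6], even in planar graphs [7].

Our upper bound uses coordinate thresholds, as in the isolation lemma [13], and short descriptions of optimal solutions, in the spirit of [12]. It also uses a form of Goemans's lemma on geometrically decreasing sums (see [15]).

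## 2 Problem definitions

Let $F\subseteq\{0,1\}^m$ be nonempty and let $P=\operatorname{conv}F$. We identify 0–1 vectors with sets of coordinates.

**Definition 1.** *Given weight vectors $z_1,\dots,z_m\in\mathbb R^r$, the* shadow *of $P$ is $\operatorname{conv}\{\sum_e x_ez_e : x\in F\}$. Its number of vertices is $N(P)$. The* dominant *of the shadow is its sum with the nonnegative orthant, and $N_{\rm dom}(P)\le N(P)$ is the number of extreme points of the dominant.*

For $r=2$ we write $z_e=(u_e,w_e)$. The shadow is then linearly isomorphic to the orthogonal projection of $P$ onto the span of $u$ and $w$. We say that the weights are *drawn from* a distribution $\nu$ on $\mathbb R$ if all $2m$ numbers $u_e,w_e$ are independent with distribution $\nu$.

The cost of a pair $(u,w)$ at parameter $\lambda$ is $c_\lambda(u,w)=u+\lambda w$. The cost $c_\lambda(x)$ of a set is the sum of the costs of its coordinates. Put $\mathrm{OPT}(\lambda)=\min_{x\in F}c_\lambda(x)$.

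**Fact 1.** *Suppose that on an open interval of positive $\lambda$, the function $\mathrm{OPT}$ is the sum of two concave piecewise linear functions, one of which has $q$ breakpoints there. Then $N_{\rm dom}(P)\ge q+1$.*

Indeed, breakpoints of concave functions cannot cancel, and different linear pieces of $\mathrm{OPT}$ come from different extreme points.

Throughout, "with high probability" means with probability tending to 1 as $m\to\infty$.

## 3 Large shadows from i.i.d. weights

We first build a gadget that selects a prescribed weight from a random sample. We then combine these gadgets into a parabola.

### 3.1 Selecting a prescribed weight

Fix integers $b\ge2$ and $k\ge1$ with $b^k>2k+2$. Set
$$K=2k,\qquad d=K+2,\qquad \eta=\frac1{8b^{3k}},\qquad t_s=s+2+\eta b^s\quad(0\le s<K).$$
We restrict $\lambda$ to $[2d,2b^k]$. Both $\lambda\eta$ and $\eta b^s$ are then at most $1/16$.

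**Definition 2.** *Let $0<\theta\le1/4$. A distribution $\nu$ is* $\theta$-admissible *if it has mass at least $1/4$ at $0$, at least $\theta$ at each of $1$ and $d$, and at least $\theta/K$ at each $t_s$. All its other values must be* small *(in $[0,\eta]$) or* large *(at least $1/\eta$).*

**Lemma 1.** *Let the weights be drawn from a $\theta$-admissible distribution. Let $0<\epsilon\le1/2$, $0\le s<K$ and $f\in\{(1,0),(0,1)\}$. There is a set of*
$$O\big(\theta^{-3}k\,(b+\log(1/\epsilon))\log(b/\epsilon)\big)$$
*coordinates, with nonempty families $F_0,\dots,F_{b-1}$ of its subsets, such that with probability at least $1-\epsilon$,*
$$\min_{x\in F_j}c_\lambda(x)=\min_{x\in F_0}c_\lambda(x)-j\,\eta b^s\,c_\lambda(f)\tag{1}$$
*for all $j$ and all $\lambda\in[2d,2b^k]$.*

The two minima in Eq. (1) are random, but their difference is exact. To achieve this, we refund $s+2$ for each chosen coordinate. A copy of $t_sf$ then becomes the cheapest way to change the parity of the selection.

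*Proof.* We measure costs in units of $c_\lambda(f)$, writing $\kappa(z)=c_\lambda(z)/c_\lambda(f)$. Put $i=s+2$ and
$$R=\lceil 6b+18\ln(2/\epsilon)\rceil,\quad \delta=\frac{\epsilon}{6R},\quad g=\Big\lceil\frac{4K}{\theta}\ln\frac1\delta\Big\rceil,\quad n=\Big\lceil\frac{256g}{\theta^2}\Big\rceil .$$

*Grades.* Give each possible pair $(u,w)$ a grade, independent of $\lambda$, as follows.

- If $f=(1,0)$, the grade is $\lfloor u\rfloor$ when $w$ is small and $u$ is not large, and $\infty$ otherwise.
- If $f=(0,1)$, the grade is $\lfloor w\rfloor$ when neither entry is large, and $\infty$ otherwise.

A pair of finite grade $a$ has $a\le\kappa\le a+3/4$. This uses $\lambda w\le1/16$ in the first case and $u/\lambda\le1/2$ in the second. A pair of infinite grade has $\kappa\ge\min\{\lambda,1/(\eta\lambda)\}\ge d+1$. A pair of grade $i$ has $\kappa\ge t_s$, with equality for the pair $t_sf$.

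*Pools.* For $\tau\in\{1,d\}$, a *$\tau$-pool* is a set of $n$ coordinates. Let $q$ be the probability of a grade below $\tau$, and put $a_\tau=\lfloor(q+3\theta/16)n\rfloor$. The pair $\tau f$ has probability at least $\theta/4$. By Hoeffding's inequality, the following both hold except with probability $2e^{-2g}\le\delta$:

- At most $(q+\theta/16)n\le a_\tau-g$ coordinates have grade below $\tau$.
- At least $a_\tau$ coordinates have grade below $\tau$ or carry the pair $\tau f$.

In that event, the coordinates of ranks $a_\tau-g+1,\dots,a_\tau$ in order of cost all cost exactly $\tau$, for every $\lambda$. So for $0\le\alpha\le g$, the cheapest subset of size $a_\tau-\alpha$ costs exactly $\alpha\tau$ less than the cheapest subset of size $a_\tau$.

*Cells.* A *cell* consists of a *core* of $g$ coordinates, a $1$-pool and a $d$-pool. To make a selection in a cell, take any subset $X$ of the core and write
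$$i|X|=\alpha+\beta d,\qquad 0\le\alpha<d.$$
Then take any $a_1-\alpha$ coordinates of the first pool and any $a_d-\beta$ of the second. Note that $\alpha,\beta\le g$. The parity of the selection is that of $|X|$.

Call the cell *sound* if both pool events hold and the core contains a copy of $t_sf$. Since $(1-\theta/(4K))^g\le\delta$, a cell is sound with probability at least $1-3\delta$. In a sound cell, the cheapest selection with core set $X$ costs
$$\sum_{e\in X}(\kappa(z_e)-i)\tag{2}$$
plus a term independent of $X$.

Let $X^*$ be the set of core coordinates of grade below $i$. The summands in (2) are at most $-1/4$ on $X^*$ and at least $\eta b^s$ elsewhere. Thus $X^*$ minimizes (2). The best set of the other parity costs exactly $\eta b^s$ more, and is obtained by adding a copy of $t_sf$. Consequently the best odd cost minus the best even cost is $-\eta b^s$ if $|X^*|$ is odd, and $+\eta b^s$ otherwise.

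The size $|X^*|$ is binomial with some success probability $q'$. The pairs $(0,0)$ and $df$ show that $q'\in[\theta/4,1-\theta/4]$. Hence
$$\Pr[\,|X^*|\text{ is odd}\,]=\tfrac12\big(1-(1-2q')^g\big)\ge\tfrac13 .$$

*The gadget.* Take $R$ disjoint cells, and let $F_j$ consist of the unions of selections in which exactly $j$ cells are odd. All cells are sound except with probability $3R\delta=\epsilon/2$. By Hoeffding's inequality, at least $R/6\ge b$ cells have odd $|X^*|$, except with probability $e^{-R/18}\le\epsilon/2$. When both events hold, the cheapest member of $F_j$ makes $j$ of these cells odd, which gives Eq. (1). The gadget has $R(g+2n)$ coordinates. ∎

### 3.2 The lower bound

**Lemma 2.** *For every $\theta$-admissible $\nu$ and $0<\epsilon\le 1/2$, there is a 0–1 polytope $P$ with*
$$O\big(\theta^{-3}k^2(b+\log(1/\epsilon))\log(b/\epsilon)\big)$$
*coordinates such that, for weights drawn from $\nu$, we have $N_{\rm dom}(P)\ge b^k-d$ with probability at least $(1-\epsilon)^{4k}$.*

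*Proof.* Take disjoint gadgets from Lemma 1 for all $4k$ pairs $(s,f)$. Choose a member of $F_{j_s}$ in gadget $(s,(1,0))$ and a member of $F_{j'_s}$ in gadget $(s,(0,1))$. Put $A=\sum_sj_sb^s$ and $B=\sum_sj'_sb^s$. Let $F$ consist of the unions of all such choices that satisfy
$$A=b^{2k}-1-B^2 .\tag{3}$$
Exactly the values $B=0,\dots,b^k-1$ occur.

With probability at least $(1-\epsilon)^{4k}$, Eq. (1) holds in every gadget. Then for $\lambda\in[2d,2b^k]$,
$$\mathrm{OPT}(\lambda)=C(\lambda)-\eta(b^{2k}-1)+\eta\min_{0\le B<b^k}(B^2-\lambda B).$$
Here $C(\lambda)$ is the sum of the minima over the families $F_0$, so it is concave. The last term has breakpoints at $\lambda=2B+1$ for $d\le B\le b^k-2$. Fact 1 completes the proof. ∎

We can now prove the main result.

**Theorem 1.** *For each statement below and all large $m$, there are a 0–1 polytope $P\subseteq\mathbb R^m$ and a distribution $\nu$ on $[0,1]$ such that the statement holds for weights drawn from $\nu$.*

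*(a) $\mathbf E[N_{\rm dom}(P)]\ge\exp(\Omega(\sqrt m))$.*

*(b) With high probability, $N_{\rm dom}(P)\ge\exp(\Omega(\sqrt m/\log m))$.*

*(c) The distribution $\nu$ is the same for all $m$, and with high probability $N_{\rm dom}(P)\ge\exp(\Omega(\sqrt m/\log^4m))$.*

*(d) For a given constant $k$, the distribution $\nu$ has $2k+3$ atoms, and with high probability $N_{\rm dom}(P)=\Omega_k((m/\log m)^k)$.*

*In (a), (b) and (d), the distribution depends on $m$.*

*Proof.* Rescaling the weights does not change the count, and neither does adding coordinates fixed at zero. For (a), (b) and (d), use the $1/4$-admissible distribution, whose atoms are $0,1,d,t_0,\dots,t_{K-1}$.

For (a), take $b=2$ and $\epsilon=1/10$. There are $O(k^2)$ coordinates, and the expectation is at least $0.9^{4k}(2^k-d)=\Omega(1.3^k)$.

For (b), take $b=2$ and $\epsilon=k^{-2}$. There are $O(k^2\log^2k)$ coordinates, and the failure probability is at most $4/k$.

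For (d), take $\epsilon=1/m$ and $b=\lfloor c\,m/\log m\rfloor$, with $c>0$ small in terms of $k$.

For (c), we place a construction at each of infinitely many scales. At level $l\ge1$, take $b=2$ and $k=2^l$, with the corresponding $d_l$, $\eta_l$ and $t_s$. Put $\theta_l=1/(8l^2)$, $\sigma_0=1$ and $\sigma_l=\sigma_{l-1}\eta_l^2$. Give mass $\theta_l$ to each of $\sigma_l$ and $\sigma_ld_l$, and spread a further mass $\theta_l$ evenly over the numbers $\sigma_lt_s$. The total is $3\sum_l\theta_l<3/4$, and the remaining mass goes to $0$.

After division by $\sigma_l$, the atoms of later levels are at most $\eta_l$ and those of earlier levels are at least $1/\eta_l$. The rescaled distribution is therefore $\theta_l$-admissible. With $\epsilon=k^{-2}$, Lemma 2 uses $O(k^2\log^8k)$ coordinates. Choose the largest level that fits in $m$ coordinates. ∎

Atoms are not essential in (a) and (b). There are finitely many outcomes, and a sufficiently small perturbation of any one cannot decrease $N_{\rm dom}$. So each atom may be spread over a very short interval, giving a distribution with a density.

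## 4 Distribution-free average complexity

We now show that Theorem 1(a) is tight, even for dependent components and higher rank.

**Theorem 2.** *For each $r$ there is a constant $C_r$ with the following property. If $P\subseteq\mathbb R^m$ is a 0–1 polytope and $z_1,\dots,z_m$ are i.i.d. from any distribution on $\mathbb R^r$, then $\mathbf E[N(P)]\le\exp(C_r\sqrt m)$.*

In this section constants may depend on $r$, and we assume $m\ge2$.

### 4.1 Reduction to ordered labels

Let $M=2^J\in[m^2,2m^2)$. Draw $p_1,\dots,p_M$ from the distribution, choose independent uniform *labels* $\ell_1,\dots,\ell_m\in[M]$, and put $z_e=p_{\ell_e}$. The labels are distinct with probability at least $1/2$. Conditioned on this event, the $z_e$ have the required joint distribution. At the cost of a factor 2, it is therefore enough to prove Theorem 2 for arbitrary fixed points $p_i$ and uniform labels. Write $v(x)=\sum_ex_ep_{\ell_e}$.

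A finite nonempty set $\Lambda\subset\mathbb R^r$ of objectives defines the seminorm $\|z\|=\max_{c\in\Lambda}|c\cdot z|$. Call $\Lambda$ *regular* if the points can be renumbered so that
$$c\cdot(p_j-p_i)\ge\tfrac12\|p_j-p_i\|\qquad\text{for all } i<j \text{ and } c\in\Lambda.\tag{4}$$

**Lemma 3.** *There are $m^{O(1)}$ regular sets such that, for every labeling, each shadow vertex is the unique minimizer over the shadow of an objective in one of them.*

*Proof.* For a vertex $q$, the system $c\cdot(v(x)-q)\ge1$, over all $x\in F$ with $v(x)\ne q$, is feasible. Take a basic solution, setting undetermined coordinates to zero, and multiply it by the absolute value of its determinant. Each $v(x)-q$ is an integer combination of the $p_i$ with coefficients of total absolute value at most $m$.

By Cramer's rule, each number $c\cdot(p_j-p_i)$ is now an integer combination of the monomials of degree at most $r$ in the coordinates of $p_1,\dots,p_M$. Some $L=m^{O(1)}$ bounds both the number of monomials and the absolute values of the coefficients. Choose one such $c$ for each labeling and vertex.

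The positive numbers of this form occupy only $O(L\log L)$ intervals $[2^a,2^{a+1})$ with $a\in\mathbb Z$. To see this, choose one number from every second occupied interval, obtaining $t$ numbers. Each is more than twice its predecessor, so their subset sums are distinct. Hence $2^t\le(2tL+1)^L$, and $t=O(L\log L)$.

Group the chosen objectives by their position relative to the hyperplanes $c\cdot(p_j-p_i)=0$ and $c\cdot(p_j-p_i)=2^a$, over all ordered pairs $(i,j)$ and occupied exponents $a$. An arrangement of $m^{O(1)}$ hyperplanes in $\mathbb R^r$ has $m^{O(1)}$ faces. Within a group, each $c\cdot(p_j-p_i)$ has constant sign and varies by a factor of at most 2. So each group is regular. ∎

Fix a regular set $\Lambda$, a numbering that satisfies (4), and a total order on $F$. Call $y\in F$ a *winner* for the labeling $\ell$ if, for some $c\in\Lambda$, it is the first minimizer of $c\cdot v(x)$. By Lemma 3, it suffices to bound the expected number of winners. Distinct winners satisfy $\|v(x)-v(y)\|>0$, since otherwise the later one could never win.

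### 4.2 Critical coordinates

Let $\Omega$ be the set of pairs $(\ell,y)$ in which $y$ is a winner for $\ell$. We must bound $|\Omega|/M^m$. In the rest of this section, probabilities and expectations refer to the uniform distribution on $\Omega$.

For $0\le j\le J$, split $[M]$ into $2^j$ equal *dyadic intervals of level $j$*. Choose $h$ with $\sqrt m\le2^h<2\sqrt m$. A label is *extreme* if it lies in the first or last interval of level $h$. Let $Z(\ell)$ be the number of coordinates with extreme labels, and put $\zeta=\mathbf E[Z]$.

For $(\ell,y)\in\Omega$, let $A_e$ be the set of labels that can replace $\ell_e$ while keeping $y$ a winner. It depends only on $y$ and the other labels. By (4), it is an initial segment of $[M]$ if $y_e=1$, and a final segment if $y_e=0$.

For a dyadic interval $I$, call $e$ *$I$-critical* if $\ell_e$ is a non-extreme label in $I$ and $I\not\subseteq A_e$. Let $k_I$ be the number of $I$-critical coordinates.

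**Lemma 4.** *For every level $j$, we have $\sum_{I\text{ of level }j}\mathbf E[k_I]\le2^{h-j}\zeta$.*

*Proof.* Condition on $y$ and on all labels except $\ell_e$. Then $\ell_e$ is uniform on $A_e$. At most one interval of level $j$ meets $A_e$ without being contained in it, so at most $M2^{-j}$ labels make $e$ critical at this level. If any label does, then $A_e$ contains a non-extreme label, and therefore contains at least $M2^{-h}$ extreme ones. Thus
$$\Pr[e\text{ is critical at level }j]\le2^{h-j}\Pr[\ell_e\text{ is extreme}].$$
Summing over $e$ gives the claim. ∎

The *signature* of $(\ell,y)$ records:

1. the size $|y|$, and the values $y_e$ on coordinates with extreme labels;
2. all the numbers $k_I$;
3. for each dyadic interval $I$ with $|I|>1$ and each half $I'$ of $I$, the count $|\{e\in y:\ell_e\in I'\}|$ modulo $2k_I+1$.

**Lemma 5.** *For a fixed labeling, at most $(1+m)^{5r}\prod_I(1+k_I)^{10r}$ winners have a given signature.*

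*Proof.* Put $W_I=\|p_{\max I}-p_{\min I}\|$. By (4), any two points with labels in $I$ are at distance at most $W_I$. Put $n_{[M]}=m$, and put $n_{I'}=k_I$ whenever $I'$ is a half of $I$.

We first show that for distinct winners $x,y$ with the given signature, the distance $\Delta=\|v(x)-v(y)\|$ satisfies
$$\Delta\le\sum_{I:\;W_I\le4\Delta}n_IW_I .\tag{5}$$

Call $I$ *wide* if $W_I>4\Delta$. Suppose that $I$ is wide, that $\ell_e\in I$, and that $x_e\ne y_e$, say $y_e=1$. The label $\ell_e$ is not extreme, because the signatures agree. By the triangle inequality, one of the following holds.

- $\|p_{\max I}-p_{\ell_e}\|>2\Delta$. By (4), changing $\ell_e$ to $\max I$ makes $y$ strictly worse than $x$ for every $c\in\Lambda$. So $e$ is $I$-critical for $y$.
- $\|p_{\ell_e}-p_{\min I}\|>2\Delta$. Changing $\ell_e$ to $\min I$ makes $x$ strictly worse than $y$ for every $c\in\Lambda$. So $e$ is $I$-critical for $x$.

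Hence $x$ and $y$ differ on at most $2k_I$ coordinates with labels in $I$. Their counts on each half of $I$ are congruent modulo $2k_I+1$, so these counts are equal.

The maximal non-wide dyadic intervals partition $[M]$. On each such interval $I'$, the counts of $x$ and $y$ agree. (If $I'=[M]$, this follows from $|x|=|y|$.) The differing coordinates with labels in $I'$ therefore form at most $n_{I'}$ pairs, each with one coordinate from $x$ and one from $y$. Each pair contributes at most $W_{I'}$ to $\Delta$. This proves (5).

Now list the intervals with $n_IW_I>0$ as $1,\dots,t$, so that $W_1\le\dots\le W_t$. Put $S_j=\sum_{i\le j}n_iW_i$. We claim that a set of these winners whose images have diameter at most $S_j$ has at most $\prod_{i\le j}(1+n_i)^{5r}$ members. For $j=0$ this holds because distinct winners are at positive distance.

For $j\ge1$, put $\rho=\max\{S_{j-1},W_j/4\}$, so that $S_j\le(1+4n_j)\rho$. Choose a maximal subset with pairwise distances at least $\rho/2$. The seminorm induces a normed space of dimension at most $r$. Comparing volumes of balls there, this subset has at most
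$$(1+4S_j/\rho)^r\le(5+16n_j)^r\le(1+n_j)^{5r}$$
members. Assign each point to its nearest member.

Two points in the same part are at distance $\Delta<\rho$. If $\Delta<W_j/4$, then (5) gives $\Delta\le S_{j-1}$. Otherwise $\rho=S_{j-1}$, and the same bound holds. So each part has diameter at most $S_{j-1}$, and the claim follows by induction.

By (5), the whole set of winners with the given signature has diameter at most $S_t$. Each $k_I$ serves as $n_{I'}$ for at most two intervals $I'$, which gives the stated bound. ∎

### 4.3 Proof of Theorem 2

We use entropy $H$ with natural logarithms. Let
$$\gamma(a)=\ln(1+a)+a\ln(1+1/a),\qquad\gamma(0)=0 .$$
This increasing concave function is the entropy of the geometric distribution with mean $a$. That distribution has the largest entropy among distributions on the nonnegative integers with this mean. Together with Jensen's inequality, this shows that $H(k_I)$ and $\mathbf E[\ln(1+k_I)]$ are both at most $\gamma(\mathbf E[k_I])$.

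Given $\ell$, describe $y$ by its signature and its position among the winners with that signature. Given $k_I$, the two residues for $I$ have entropy at most $4\ln(1+k_I)$. Lemma 5 therefore yields
$$H(y\mid\ell)\le(5r+1)\ln(1+m)+\zeta+(10r+5)\sum_I\gamma(\mathbf E[k_I]).$$

Put $z=\zeta/2^h$. By Lemma 4 and concavity, level $j$ contributes at most $2^j\gamma(4^{h-j}z)$ to the last sum.

- For $j\le h$, use $\gamma(a)\le1+\ln(1+a)$. The contribution is at most $2^j(1+z+(h-j)\ln4)$.
- For $j>h$, use $\gamma(a)\le6a^{3/4}$. The contribution is at most $6\cdot2^h\,2^{-(j-h)/2}z^{3/4}$.

Both series sum to $O(2^h(1+z))=O(\sqrt m+\zeta)$. Hence $H(y\mid\ell)\le C(\sqrt m+\zeta)$ for a constant $C$ depending only on $r$. By Jensen's inequality again,
$$\ln|\Omega|=H(\ell)+H(y\mid\ell)\le C\sqrt m+H(\ell)+\mathbf E[CZ]\le C\sqrt m+\ln\sum_{\ell\in[M]^m}e^{CZ(\ell)} .$$
A fraction $2^{1-h}$ of the labels are extreme, so
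$$\frac{|\Omega|}{M^m}\le e^{C\sqrt m}\big(1+2^{1-h}e^C\big)^m\le\exp\big((C+2e^C)\sqrt m\big).$$
Summing over the regular sets of Lemma 3 completes the proof. ∎

## 5 Extensions to network polytopes

### 5.1 The path polytope

As in [14], the path polytope is the convex hull of the incidence vectors of simple $ST$-paths.

**Theorem 3.** *For all large $m$, there are a simple directed graph with at most $m$ edges and a distribution $\nu$ on positive numbers with the following property. For weights drawn from $\nu$, the path polytope has $N(P)\ge\exp(\Omega(\sqrt m/\log^{3/2}m))$ with high probability.*

*Proof.* Take the family $F$ from Theorem 1(b), with $m_0=\Theta(k^2\log^2k)$ coordinates. Let $\nu_0$ be its unscaled distribution on $[0,d]$.

A Boolean circuit of size $O(m_0)$ tests membership in $F$. Counting the chosen coordinates in each core and pool, and the odd cells in each gadget, takes linear size. The arithmetic in a cell takes $O(\log^2k)$ gates, and Eq. (3) takes $O(k^2)$. So $F$ is the projection of the satisfying assignments of a 3-CNF formula of length $O(m_0)$.

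Apply the standard reduction from 3-SAT to directed Hamiltonian path [16], keeping in each variable's row only the clauses that contain it. This gives a digraph with $O(m_0)$ edges and one marked edge per variable. An assignment satisfies the formula exactly when it is the restriction of a Hamiltonian $ST$-path to the marked edges. Keep the marks only for the coordinates of $F$.

Replace each unmarked edge by a bundle of $L$ internally disjoint three-edge paths. Replace each marked edge by one edge, which inherits the coordinate, followed by a bundle of $L$ internally disjoint two-edge paths.

Draw $X_e,Y_e$ independently from $\nu_0$ on all edges. Since $\nu_0(0)=1/4$, a suitable $L=O(\log k)$ ensures that with high probability every bundle contains a path on which all $X_e$ and $Y_e$ vanish. The graph has $O(k^2\log^3k)$ edges, and we choose $k$ maximal so that this number is at most $m$.

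Put $Q=dm+1$, $u_e=Q-X_e$ and $w_e=Q-Y_e$. For $\lambda>0$, a simple path of maximum cost must have as many edges as possible, so it comes from a Hamiltonian path. If it has $t$ edges, its cost is
$$(1+\lambda)Qt-\mathrm{OPT}(\lambda),$$
where $\mathrm{OPT}$ refers to $F$ with weights $(X_e,Y_e)$. By the proof of Lemma 2, with high probability this function has at least $2^k-d$ linear pieces. Each piece gives a different vertex of the shadow. ∎

### 5.2 Edge-disjoint paths

**Theorem 4.** *For infinitely many $m$, there are an acyclic directed multigraph with $m$ edges, an integer $q$, and a distribution $\nu$ on positive numbers with the following property. Let $P$ be the convex hull of the unions of $q$ edge-disjoint $ST$-paths. For weights drawn from $\nu$, we have $N_{\rm dom}(P)\ge m^{\Omega(\log m)}$ with high probability.*

*Proof.* By [6], [7], there is an $n$-vertex acyclic digraph $G$ with lengths $a_e+\lambda b_e$ whose $st$-distance has $n^{\Omega(\log n)}$ breakpoints. Shift $\lambda$ so that these are positive. Subdivide edges, using new edges of length zero, so that all $st$-paths have the same number of edges.

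Let $z_e=(Q-a_e,Q-b_e)$, with $Q$ large enough to make all entries positive. Let $\nu$ be uniform on a set of $D=2|E(G)|$ positive numbers containing these entries. The order of the $D^2$ possible pairs by cost changes at most $D^4$ times. So some open interval of positive $\lambda$ has a fixed strict order and still contains $n^{\Omega(\log n)}$ breakpoints. On this interval, let $\rho_e$ be the rank of $z_e$, let $z^*$ be the most expensive pair, and put $U_e=(2\rho_e-1)D^4$.

Replace each edge $e=(x,y)$ by two bundles in series, directed from $y$ to $x$. The first has $2D^6$ parallel edges and the second has $U_e$. Except with probability $3e^{-D^2}$, the $U_e$-th cheapest edge of the first bundle carries $z_e$ (by Hoeffding's inequality) and the second bundle contains $z^*$. With high probability this holds for every $e$.

For each vertex $v$ of $G$, put
$$\beta_v=\sum_{e\text{ entering }v}U_e-\sum_{e\text{ leaving }v}U_e+[v=s]-[v=t],$$
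with directions taken in $G$. Add $\beta_v$ edges from a new source $S$ to $v$ if $\beta_v>0$, and $-\beta_v$ edges from $v$ to a new sink $T$ if $\beta_v<0$. Let $q=\sum_v\max\{\beta_v,0\}$.

The new graph is acyclic, so unions of $q$ edge-disjoint $ST$-paths are exactly its 0–1 flows of value $q$. Every such flow uses all edges at $S$ and $T$. Write the flow through the bundles of $e$ as $U_e-h_e$, where $h_e\ge0$. Conservation says precisely that $h$ is an integral unit $st$-flow in $G$. Since $G$ is acyclic, $h$ is a path $\pi$, and every $st$-path can occur.

Reducing the flow through the bundles of $e$ from $U_e$ to $U_e-1$ lowers their minimum cost by $c_\lambda(z_e)+c_\lambda(z^*)$. All paths $\pi$ have equally many edges, so
$$\mathrm{OPT}(\lambda)=C(\lambda)+\min_\pi\sum_{e\in\pi}(a_e+\lambda b_e)$$
for a concave piecewise linear function $C$. Since $m=n^{O(1)}$, Fact 1 gives the theorem. ∎

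## 6 Conclusion

The linear average bound of [14] depends on the distribution of the weights. For general i.i.d. weights and general 0–1 polytopes, the best possible bound is $\exp(\Theta(\sqrt m))$, in every fixed rank $r\ge2$. Our lower bounds apply to algorithms that enumerate the shadow or its dominant. They do not rule out optimizing a particular objective by other means.

We have not settled the size of the dominant for a single shortest path with i.i.d. nonnegative weights. Theorem 3 concerns the opposite side of the shadow, and Theorem 4 needs many paths. A polynomial bound for every graph and every distribution remains possible in that case, but its proof would have to use the structure of shortest paths. We also leave open whether the logarithmic loss in Theorem 1(b) is necessary.
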